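# Predicting Ceteris Paribus Preferences: Equivalences with Learning Juntas and DNF

Claude

*Autonomous unpublished manuscript*

## Abstract

CP-networks represent conditional ceteris paribus preferences compactly. We ask when the preferences given by an unknown acyclic CP-network can be predicted in polynomial time from passively observed comparisons. The distribution is arbitrary, and the predictor may be any circuit.

We first consider data in which every comparison is entailed by the network. We prove that learning in time polynomial in the network's size is possible if and only if juntas are PAC-learnable. No transparency assumption is needed, and for bounded in-degree we obtain an unconditional polynomial-time algorithm.

We then consider data made of a user's actual choices, which respect the network but need not be entailed by it. For every fixed bound on the in-degree, including zero, we prove that predicting the transparently entailed comparisons is possible if and only if DNF formulas are PAC-learnable. Finally, if one-way functions exist, predicting all entailed comparisons from choices is impossible already at in-degree two.

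## 1 Introduction

CP-networks (CP-nets) describe a user's preferences one variable at a time [Boutilier *et al.*, 2004]. Users are often unable or unwilling to write such a description, so one would like to learn from their behavior instead.

Dimopoulos *et al.* [2009] posed this problem in the PAC model. They showed that fitting a CP-net to given comparisons is NP-hard. They gave a learner for bounded in-degree that works when every observed comparison is *transparently* entailed, a local condition recalled below. They also showed that a learner polynomial in the size of the net would learn juntas, a problem posed by Blum [2003].

Later work obtained strong results with queries [Koriche and Zanuttini, 2010; Alanazi *et al.*, 2020]. For passive learning, two questions remain. Are transparency and juntas separate obstacles, or is there only one? And what happens with real choices, given that a user also chooses between outcomes that her CP-net leaves incomparable? Lang and Mengin [2009] proved that fitting such data is NP-hard even for nets without edges, but this only constrains learners that must output such a net.

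We answer both questions by equivalences with classical problems of learning theory.

| Observed | To be predicted | In-degree | Polynomial-time learning |
|---|---|---|---|
| entailed comparisons | all entailed comparisons | any fixed $k$ | is possible |
| entailed comparisons | all entailed comparisons | unbounded | is equivalent to learning juntas |
| choices | transparently entailed comparisons | any fixed $k\ge0$ | is equivalent to learning DNF |
| choices | all entailed comparisons | 2 | implies learning all circuits |

The third row is our main result. It shows that Valiant's [1984] DNF problem is the same problem as learning ceteris paribus preferences from choices, even when the preferences are unconditional.

Its proof gives a result of independent interest. It is known that learning conjunctions with one-sided error from arbitrarily labelled data would suffice to learn DNF [Bshouty and Burroughs, 2005; Kalai *et al.*, 2012]. Theorem 3 proves the converse, which we have not seen elsewhere.

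Several ingredients come from earlier work. Algorithm 1 follows the greedy method for decision lists [Rivest, 1987] and lexicographic preferences [Booth *et al.*, 2010]. Packing many examples into one DNF example is an idea from the hardness proof of Daniely and Shalev-Shwartz [2016]. Hybrid arguments followed by boosting are used by Vadhan [2017] and by Kothari and Livni [2018]. Our boosting is potential-based, as in [Kalai and Kanade, 2009].

We do not decide whether juntas or DNF formulas are learnable. Vardi [2026] gives evidence against both, from a subexponential LWE assumption.

## 2 CP-networks

Let $\mathcal V$ be a set of $n$ variables, each with a finite domain of at least two values. An *outcome* $o$ assigns a value $o[X]$ to every $X\in\mathcal V$.

**Definition 1.** *A **CP-net** $N$ gives each variable $X$ a set $\mathrm{Pa}(X)$ of parents and, for each assignment $u$ to the parents, a strict total order $\succ^X_u$ on $\mathrm{Dom}(X)$. Its size is $\sum_X|\mathrm{Dom}(X)|\prod_{Y\in \mathrm{Pa}(X)}|\mathrm{Dom}(Y)|$.*

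All nets in this paper are acyclic, and $\mathcal N_k$ is the class of those with in-degree at most $k$. A net is *binary* if all its domains are $\{0,1\}$.

An *improving flip* changes one variable to a value that is better given the current values of its parents. A *ranking* is a strict total order on outcomes. It *satisfies* $N$ if every improving flip leads upwards. We write $N\models o\succ o'$, and say that $N$ *entails* the comparison, if a nonempty sequence of improving flips leads from $o'$ to $o$. Entailment is a strict partial order, and it holds exactly when all rankings that satisfy $N$ place $o$ above $o'$ [Boutilier *et al.*, 2004].

**Definition 2** (Transparent Entailment)**.** *For $o\ne o'$, the net $N$ **transparently entails** $o\succ o'$ if every $X$ with $o[X]\neq o'[X]$ has $o[X]\succ^X_u o'[X]$ for $u=o[\mathrm{Pa}(X)]$ or for $u=o'[\mathrm{Pa}(X)]$.*

The next two facts are due, in essence, to Boutilier *et al.* [2004] and Dimopoulos *et al.* [2009] respectively. The second shows that Definition 2 agrees with the original one, which also demands entailment.

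**Lemma 1** (First Difference)**.** *Let $N\models o\succ o'$, and let $X$ be the first variable, in a topological order of $N$, on which $o$ and $o'$ differ. Then $o[X]\succ^X_u o'[X]$ for $u=o[\mathrm{Pa}(X)]$.*

*Proof.* Take an improving sequence from $o'$ to $o$, and let $Y$ be the topologically first variable that it ever changes. The parents of $Y$ stay fixed, so every change of $Y$ moves up one fixed order. Hence $Y$ ends at a strictly better value, and $Y=X$. □

**Lemma 2.** *A transparently entailed comparison is entailed.*

*Proof.* Build a sequence from $o'$ to $o$ by treating the differing variables in topological order. Insert the flip of $X$ at the very beginning if it is improving in context $o'[\mathrm{Pa}(X)]$, and at the very end otherwise. The new flip is improving. The old flips remain so, because $X$ is not a parent of a variable treated earlier. □

A class of Boolean functions with a size measure is *PAC-learnable* if some algorithm, under every distribution, returns with probability $1-\delta$ a circuit of error at most $\varepsilon$. Its time must be polynomial in the number of inputs, a given bound on the target's size, $1/\varepsilon$ and $1/\delta$. The size of a DNF formula is its number of terms. A *$k$-junta* is a function that depends on at most $k$ inputs, and its size is $2^k$.

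A preference learner is given the variables and a bound on the size of the net, and has the same polynomial time allowance. It returns a circuit that computes an *asymmetric* relation $\rhd$ on outcomes. Thus it may abstain on a pair, but may not predict both directions.

## 3 Learning from Entailed Comparisons

We start with the model of Dimopoulos *et al.* [2009], without transparency.

**Definition 3** (Learning from Entailments)**.** *The learner draws comparisons $w\succ w'$ from an arbitrary distribution over those entailed by an unknown net. With probability $1-\delta$, its output must satisfy $\Pr[w\rhd w']\ge1-\varepsilon$.*

Number the values of each domain from $0$, and encode them in binary. The *table function* $t_X(o,x,x')$, for values $x<x'$ of $X$, is $1$ if $x'$ is preferred to $x$ in context $o[\mathrm{Pa}(X)]$, and $0$ otherwise. In a binary net it is simply the preferred value of $X$.

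For $S\subseteq\mathcal V$ and $X\notin S$, let $E(S,X)$ be the event that $w$ and $w'$ agree on $S$ and differ on $X$. Such a comparison yields an example with input $(w^S,x,x')$. Here $w^S$ is $w$ with all variables outside $S$ set to $0$, and $x<x'$ are the two values of $X$. The label is $1$ exactly when $w[X]=x'$. The input does not reveal which outcome won.

Algorithm 1 uses a learner $\mathcal L$ for the table functions. If a call to $\mathcal L$ lacks examples, exceeds its time bound or returns no circuit, its result is taken to be a constant function.

**Algorithm 1** *learnOrder*$(\varepsilon,\delta)$

```
S := ∅
for i = 1, ..., n do
    for each X not in S do
        h_X := result of L, with parameters ε/(2n) and δ/(3n),
               on examples from E(S,X)
        estimate e_X = Pr[E(S,X) and h_X errs] to within ε/(4n)
    X_i := a variable with the least estimate
    h_i := h_{X_i};  S := S ∪ {X_i}
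return the relation that orders two distinct outcomes by h_i,
       for the least i such that they differ on X_i
```

**Theorem 1** (Reduction to One Table)**.** *Let $\mathcal C$ be a PAC-learnable class. Acyclic CP-nets whose table functions lie in $\mathcal C$ and have size at most $\sigma$ are learnable from entailments, in time polynomial in $\sigma$, the length of an outcome, $1/\varepsilon$ and $1/\delta$.*

*Proof.* Fix a topological order of the target, and consider one iteration. Let $X$ be the first variable of this order outside $S$. All predecessors of $X$ lie in $S$, whatever choices were made before. By Lemma 1, every example from $E(S,X)$ is labelled by $t_X$.

If $\Pr[E(S,X)]\le\varepsilon/(2n)$, then $e_X\le\varepsilon/(2n)$ for any $h_X$. Otherwise, let $M$ bound the number of examples that $\mathcal L$ needs. Drawing $O((n/\varepsilon)(M+\log(n/\delta)))$ comparisons supplies them, except with probability $\delta/(3n)$. Then $e_X\le \varepsilon/(2n)$, except with a further probability $\delta/(3n)$.

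A fresh polynomial sample makes all estimates of the iteration accurate, except with probability $\delta/(3n)$. The selected variable then has $e_{X_i}\le\varepsilon/n$.

The events $E(\{X_1,\dots,X_{i-1}\},X_i)$ partition the comparisons. So with probability $1-\delta$ the total error is at most $\varepsilon$. □

For example, binary nets whose tables are linear threshold functions, parities or decision lists of literals are learnable in time polynomial in $n$, with no bound on the in-degree. For explicit tables we obtain an equivalence.

**Corollary 1** (Equivalence with Juntas)**.** *Acyclic CP-nets over arbitrary finite domains are learnable from entailments if and only if juntas are PAC-learnable. For every fixed $k$, the class $\mathcal N_k$ is learnable from entailments.*

*Proof.* A domain with $d\ge2$ values uses at most $2\log_2d$ bits. In a net of size at most $\sigma$, each table function therefore depends on at most $4\log_2\sigma$ bits, and Theorem 1 gives the "if" direction.

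For fixed $k$, a table function consistent with a sample is found by trying all parent sets of size at most $k$ and recording the observed entries. This is a PAC-learner by Occam's razor [Kearns and Vazirani, 1994], so Theorem 1 applies again.

The "only if" direction is the reduction of Dimopoulos *et al.* [2009]. Given a $k$-junta $f$ on $m$ bits, take $m$ parentless variables and one further variable that prefers $f(x)$. This net has size at most $2m+2^{k+1}$. An example $(x,b)$ becomes the comparison $(x,b)\succ(x,1-b)$, and we predict $f(x)=1$ when $(x,1)\rhd(x,0)$. □

The predictor above is not a CP-net. In the binary case it can be made one by adding auxiliary variables, and this avoids the NP-hardness of fitting. Write $o\mathbf 0$ for the outcome $o$ with all auxiliary variables set to $0$.

**Theorem 2** (Fitting with Auxiliary Variables)**.** *Let $\mathcal P$ be a set of comparisons entailed by some binary net in $\mathcal N_k$. In time $n^{k+O(1)}\mathrm{poly}(|\mathcal P|)$ one can find a binary net in $\mathcal N_{k+2}$, with $n-1$ auxiliary variables, that entails $w\mathbf 0\succ w'\mathbf 0$ for every $w\succ w'$ in $\mathcal P$.*

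*Proof.* Run the loop of Algorithm 1 on $\mathcal P$. In each iteration, search for $X\notin S$ and a function of at most $k$ variables of $S$ that labels all examples from $E(S,X)$ correctly. These exist by Lemma 1. We obtain $(X_1,h_1),\dots,(X_n,h_n)$.

Add variables $Z_1,\dots,Z_{n-1}$, and read $Z_0$ as $0$. Let $X_i$ prefer the value $h_i\oplus Z_{i-1}$, and let $Z_i$ prefer $h_i\oplus Z_{i-1}\oplus X_i$. The order $X_1,Z_1,X_2,\dots$ is topological.

Take $w\succ w'$ in $\mathcal P$, and let $X_i$ be the first variable on which they differ. Then $h_i(w)=w[X_i]$. We build an improving sequence from $w'\mathbf 0$ to $w\mathbf 0$. Start with three flips: raise $Z_i$, flip $X_i$, and lower $Z_i$. If $i=n$, flip only $X_n$.

Treat the later variables in topological order, so that insertions never invalidate existing flips. Suppose $Z_{j-1}$ is raised and later lowered. Each of these two flips reverses the preferences of both $X_j$ and $Z_j$. So $X_j$ prefers $w[X_j]$ at some moment, where we insert its flip if one is needed. The preference of $Z_j$ changes at least twice, so it is $1$ at some moment and $0$ at a later one. We raise and lower $Z_j$ at these moments. The final sequence ends at $w\mathbf 0$. □

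## 4 Learning from Choices

We now let the user compare any two outcomes. The learner is not told which of her choices are entailed.

**Definition 4** (Learning from Choices)**.** *An unknown ranking satisfies an unknown net $N$. Pairs of distinct outcomes are drawn from an arbitrary distribution, and each is shown as $w\succ w'$ according to the ranking. A class of nets is **learnable from choices** if a polynomial-time learner achieves, with probability $1-\delta$,*

$$\Pr[\,N\text{ transparently entails }w\succ w'\text{, and not }w\rhd w'\,]\le\varepsilon. \tag{1}$$

*It is **reliably** learnable from choices if the learner also achieves*

$$\Pr[\,w'\rhd w\,]\le\varepsilon. \tag{2}$$

Condition (1) alone allows arbitrary predictions on all other pairs. Condition (2) asks the predictor to behave as the net does, by almost never contradicting the user. For nets without edges every entailed comparison is transparent, so (1) then covers all of them.

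The difficulty is that a PAC-learner needs correctly labelled data, while most choices may follow no simple rule. We show how to manufacture correctly labelled data for a DNF learner.

**Lemma 3** (Packing)**.** *Suppose DNF is PAC-learnable. Given $m$ and $\alpha\in(0,1]$, one can compute an integer $t\le\mathrm{poly}(m,1/\alpha)$ for which the following holds. There is a procedure, running in time $\mathrm{poly}(m,1/\alpha)$, that samples two distributions $\mu_0,\mu_1$ on $\{0,1\}^m$ and returns a circuit $g$ with values $\pm1$. If some conjunction $T$ has $\mu_1(T)\ge\alpha$ and $\mu_0(T)=0$, then with probability at least $1/(8t)$,*

$$\mathbb E_{\mu_1}g-\mathbb E_{\mu_0}g\ge\frac1{2t}.$$

*Proof.* Set both parameters of the DNF learner to $1/8$. For some constant $c$ and all $t\ge2$, it runs in time at most $(tm)^c$ on formulas with $t$ terms and $tm$ variables. Let $t\ge 2$ be least with $(tm)^ce^{-\alpha t}\le1/8$.

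To make an example, draw a fair bit $b$, draw $z_1,\dots,z_t$ independently from $\mu_b$, and label the tuple by $b$. Compare this label with the DNF formula

$$\varphi(z_1,\dots,z_t)=T(z_1)\vee\dots\vee T(z_t).$$

They always agree when $b=0$. When $b=1$, they disagree with probability at most $e^{-\alpha t}$.

Run the learner on these examples, stopping it at its time bound and using a constant function if it fails. Except with probability $1/8$, this run coincides with a run on examples labelled by $\varphi$. So with probability at least $3/4$, the result $H$ differs from $\varphi$ with probability at most $1/8$, and hence from $b$ with probability at most $1/4$. Writing the outputs of $H$ as $\pm1$, we then have

$$\mathbb E_{\mu_1^t}H-\mathbb E_{\mu_0^t}H\ge1.$$

Choose $i\in\{1,\dots,t\}$ uniformly. Draw $z_j$ from $\mu_1$ for $j<i$ and from $\mu_0$ for $j>i$. Return

$$g(z)=H(z_1,\dots,z_{i-1},z,z_{i+1},\dots,z_t).$$

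By telescoping over $i$, the quantity $\mathbb E_{\mu_1}g-\mathbb E_{\mu_0}g$ has mean at least $1/t$. It never exceeds $2$, so it is at least $1/(2t)$ with probability at least $1/(4t)$. The overall probability is at least $3/(16t)$. □

Now consider any distribution on pairs $(z,y)\in\{0,1\}^m\times\{0,1\}$. Call a conjunction $T$ *pure* if $\Pr[T(z)=1,\ y=0]=0$.

**Theorem 3** (Covering All Pure Conjunctions)**.** *Suppose DNF is PAC-learnable. Then an algorithm running in time $\mathrm{poly}(m,1/\varepsilon,1/\delta)$ returns, with probability $1-\delta$, a circuit $G$ such that*

$$\Pr[G(z)=1,\ y=0]\le\varepsilon,\qquad \Pr[T(z)=1,\ G(z)=0]\le\varepsilon\ \text{ for every pure }T.$$

*Proof.* We may assume that $1/\varepsilon$ is an integer. Take $t$ from Lemma 3 with $\alpha=\varepsilon/2$, and put

$$\Lambda=\frac4\varepsilon,\qquad\gamma=\frac{\varepsilon}{8t},\qquad\tau=\frac{\gamma}{2\Lambda},\qquad J=\frac{4\Lambda}{\gamma^2}+1.$$

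The algorithm maintains a score $F:\{0,1\}^m\to[0,1]$. Define

$$\Phi(F)=\mathbb E\big[y(1-F)^2+\Lambda(1-y)F^2\big],$$

$$\mathrm{gain}(g)=\mathbb E\big[g\cdot\big(y(1-F)-\Lambda(1-y)F\big)\big].$$

Let $\mu_1$ be the distribution of $z$ when a drawn example is accepted with probability $y(1-F(z))$. Let $\mu_0$ be its distribution when the acceptance probability is $(1-y)F(z)$.

A *trial* runs the procedure of Lemma 3 on $\mu_0$ and $\mu_1$ by rejection sampling. It is abandoned after polynomially many draws. We choose this limit so that a trial is abandoned with probability at most $1/(16t)$ whenever both acceptance rates are at least $\varepsilon^2/16$.

**Algorithm 2** *cover*$(\varepsilon,\delta)$

```
F := 0
repeat at most J times
    candidates := the constants +1 and -1, and the results
                  of ⌈16 t ln(2J/δ)⌉ trials
    estimate the gain of each candidate to within γ/4
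    if all estimates are below 3γ/4 then exit the loop
    g := a candidate with the largest estimate
    F := F + τ g, truncated to [0,1]
return G := [F ≥ 1/2]
```

The values of $F$ are multiples of $\tau$, and $F$ is evaluated by replaying the updates. A gain is the mean of a variable of absolute value at most $\Lambda$. So a fresh polynomial sample makes all estimates of a round accurate, except with probability $\delta/(2J)$. The running time is polynomial.

*A missed conjunction yields a good candidate.* Suppose that some pure $T$ has $\Pr[T=1,\ F<1/2]>\varepsilon$. We claim that, except with probability $\delta/(2J)$, some candidate has gain at least $\gamma$.

Let $a=\mathbb E[y(1-F)]$ and $b=\Lambda\,\mathbb E[(1-y)F]$. By purity, $\mathbb E[T\,y(1-F)]>\varepsilon/2$. Hence $\varepsilon/2<a\le1$ and $\mu_1(T)>\varepsilon/2$.

The two constants have gains $\pm(a-b)$, which proves the claim if $|a-b|\ge\gamma$. Otherwise $b\ge\varepsilon/4$, so the acceptance rates $a$ and $b/\Lambda$ are both at least $\varepsilon^2/16$. Purity also gives $\mu_0(T)=0$. By Lemma 3, each trial has probability at least $1/(16t)$ of returning a $g$ with

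$$\mathrm{gain}(g)=a\,(\mathbb E_{\mu_1}g-\mathbb E_{\mu_0}g)+(a-b)\,\mathbb E_{\mu_0}g\ \ge\ \frac{\varepsilon}{4t}-\gamma=\gamma.$$

The claim follows from the number of trials. With probability $1-\delta$, the claim and the estimates hold in every round, and we assume this from now on.

*Each update lowers the potential.* The selected $g$ has gain at least $\gamma/2$. Truncation cannot increase $\Phi$, and expanding the squares gives

$$\Phi(F+\tau g)\le\Phi(F)-2\tau\,\mathrm{gain}(g)+\Lambda\tau^2\le\Phi(F)-\frac{\gamma^2}{4\Lambda}.$$

Initially $\Phi\le1$, and $\Phi$ is nonnegative. So fewer than $J$ updates occur, and the loop ends through its test.

At that point no candidate has gain $\gamma$ or more. By the claim, every pure $T$ has $\Pr[T=1,\ G=0]\le\varepsilon$. Finally, $(\Lambda/4)\Pr[G=1,\ y=0]\le\Phi\le1$, which is the other inequality. □

Transparency is a conjunction of local tests, so Theorem 3 applies to it.

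**Corollary 2** (Reliable Learning of CP-Nets)**.** *If DNF is PAC-learnable, then for every fixed $k$ the class $\mathcal N_k$, over arbitrary finite domains, is reliably learnable from choices.*

*Proof.* A *pattern* consists of a variable $X$, a set $U$ of at most $k$ other variables, and an ordered pair of assignments to $U\cup\{X\}$. Let $z(o,o')$ have one bit per pattern, telling whether $o$ and $o'$ restrict to these two assignments. If domains have at most $d$ values, there are $(nd)^{O(k+1)}$ patterns.

Call a pattern *bad* if $U=\mathrm{Pa}(X)$, its two values of $X$ differ, and the second value is preferred in both of its contexts. Let $T$ be the conjunction stating that no bad pattern occurs. For $o\ne o'$, we have $T(z(o,o'))=1$ exactly when $N$ transparently entails $o\succ o'$.

Turn each observed choice $w\succ w'$ into $(z(w,w'),1)$ or $(z(w',w),0)$, with equal probability. By Lemma 2 the user never contradicts a transparently entailed comparison, so $T$ is pure. Apply Theorem 3 with accuracy $\varepsilon/4$, and define

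$$o\rhd o'\iff G(z(o,o'))=1\ \text{ and }\ G(z(o',o))=0.$$

This relation is asymmetric. The event $G(z(w',w))=1$ has probability at most $\varepsilon/2$, which gives (2). The event that $T(z(w,w'))=1$ and $G(z(w,w'))=0$ also has probability at most $\varepsilon/2$. Together these give (1). □

## 5 The Hardness of Learning from Choices

The lower bounds rest on one observation. The same stream of choices can be legal for many nets, and a learner must then be correct for each of them. The next lemma supplies the required rankings.

**Lemma 4** (Tags)**.** *Let $N$ be a binary net, and let $K$ be a set of parentless variables that prefer $1$. Call $o[K]$ the tag of $o$. Let $\mathcal P$ be a set of comparisons, each between two distinct outcomes with the same tag, with at most one comparison per tag. If $N$ entails the reverse of none of them, then some ranking satisfies $N$ and agrees with $\mathcal P$.*

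*Proof.* Group the outcomes into blocks by tag. Order the blocks so that tags with more ones come higher, breaking ties arbitrarily. Within a block, entailment is a partial order that does not contain the reverse of the block's comparison. So it has a linear extension that contains that comparison. Every improving flip either stays within a block or adds a one to the tag, and in both cases it leads upwards. □

**Theorem 4** (Equivalence with DNF)**.** *For every fixed $k\ge0$, the following are equivalent.*

1. *DNF formulas are PAC-learnable.*
2. *$\mathcal N_k$ is reliably learnable from choices.*
3. *$\mathcal N_k$ is learnable from choices.*
4. *Binary CP-nets without edges are learnable from choices.*

*Proof.* Corollary 2 gives $1\Rightarrow2$, and $2\Rightarrow3\Rightarrow4$ is immediate. We prove $4\Rightarrow1$.

Let $f$ be a DNF formula with at most $s$ terms over $m\ge1$ variables. If either label has probability at most $\varepsilon/2$, a constant function has error at most $\varepsilon/2$. So assume that we can efficiently sample $D_1$ and $D_0$, the distributions of positive and negative examples.

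*The choices.* For each of the $2m$ literals $\ell$, take four variables $A_\ell,B_\ell,A'_\ell,B'_\ell$. The primed variables form the tag. A pair $(x,x')$ of inputs defines two outcomes $p(x,x')$ and $q(x,x')$ as follows.

- In both, $A'_\ell=1$ exactly when $\ell$ is false in $x$, and $B'_\ell=1$ exactly when $\ell$ is false in $x'$.
- In $p$, we have $A_\ell=A'_\ell$ and $B_\ell=B'_\ell$.
- In $q$, all $A_\ell$ and $B_\ell$ are $0$.

With probability $1/2$, draw $(x,x')$ from $D_1\times D_0$ and report $p\succ q$. Otherwise draw it from $D_0\times D_1$ and report $q\succ p$. The tag determines $(x,x')$, and hence the report.

*The nets.* Each term $T$ of $f$ defines two nets without edges. In both, the tag variables prefer $1$.

- In $N_T^+$, the variables $A_\ell$ with $\ell\in T$ prefer $0$. All other unprimed variables prefer $1$.
- In $N_T^-$, the variables $B_\ell$ with $\ell\in T$ prefer $1$. All other unprimed variables prefer $0$.

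In a net without edges, a comparison is entailed exactly when every differing variable favors the winner, and it is then transparent. The outcomes $p$ and $q$ always differ on some $A_\ell$ and on some $B_\ell$. Hence $N_T^+$ entails $p\succ q$ exactly when $x$ satisfies $T$, and never entails $q\succ p$. Likewise, $N_T^-$ entails $q\succ p$ exactly when $x'$ satisfies $T$, and never entails $p\succ q$.

So none of these nets entails the reverse of a report. By Lemma 4, the reports are a legal source of choices for each of them. Moreover, every report is transparently entailed by at least one of them, because its positive example satisfies some term.

Run the learner once, with parameters $\varepsilon'$ and $1/(8s)$. By a union bound, with probability at least $3/4$ condition (1) holds for all of the at most $2s$ nets. In that case $\rhd$ misses a random report with probability at most $2s\varepsilon'$.

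*The classifier.* Say that $x$ *beats* $x'$ if

$$p(x,x')\rhd q(x,x')\quad\text{and}\quad q(x',x)\rhd p(x',x).$$

This relation is asymmetric because $\rhd$ is. A random positive example fails to beat a random negative one with probability at most $4s\varepsilon'$.

Draw $r$ reference points from $D_0$, and classify $x$ as positive if it beats all of them. The expected error on $D_1$ is at most $4rs\varepsilon'$. Among $r+1$ independent draws from $D_0$, at most one beats all the others. By symmetry, the expected error on $D_0$ is at most $1/(r+1)$.

Take $r=\lceil8/\varepsilon\rceil$ and $\varepsilon'=\varepsilon/(32rs)$. The expected error is then at most $\varepsilon/8$. By Markov's inequality, the whole procedure achieves error at most $\varepsilon/2$ with probability at least $9/16$.

Repeat it $O(\log(2/\delta))$ times, with a polynomial limit on sampling. Test the results and the two constants on a fresh sample, and return the best. This PAC-learns $f$. □

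Transparency was unnecessary in Section 3. Our last result shows that it cannot be dropped from Definition 4 without making the problem as hard as learning arbitrary circuits.

**Theorem 5** (Choices without Transparency)**.** *Suppose that binary nets in $\mathcal N_2$ are learnable from choices when "transparently entails" is replaced by "entails" in (1). Then Boolean circuits are PAC-learnable, and one-way functions do not exist.*

*Proof.* Let $C$ be a circuit of size $s$. Both $C$ and $\neg C$ have circuits with $O(s)$ AND and OR gates of fan-in two, whose inputs are literals.

Take variables $L_\ell$ and $I_\ell$ for each literal $\ell$, a fixed supply of $O(s)$ gate variables, and two variables $R$ and $Q$. Define a net $N^+$ as follows.

- Each $L_\ell$ prefers $1$, and so does $R$.
- Each $I_\ell$ prefers the value $L_\ell\wedge\neg R$.
- Each gate of the circuit for $C$ prefers the AND or OR of its inputs, with $I_\ell$ standing for $\ell$. Unused gate variables prefer $0$.
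- $Q$ prefers the value of the output gate.

For an input $x$, let $p(x)$ and $q(x)$ set each $L_\ell$ to the truth value of $\ell$, and all $I_\ell$ and gate variables to $0$. Let $R=Q=1$ in $p(x)$, and $R=Q=0$ in $q(x)$. These outcomes do not depend on $C$.

Suppose $C(x)=1$. Starting from $q(x)$, raise the $I_\ell$ of the true literals and then the true gates, in topological order. Raise $Q$, and then $R$. Finally lower the $I_\ell$ and the gates, in topological order. All these flips are improving, so $N^+\models p(x)\succ q(x)$.

Suppose $C(x)=0$. An improving sequence from $q(x)$ to $p(x)$ cannot change any $L_\ell$, since the change could not be undone. By monotonicity, only gates that are true on $x$ can ever be raised. So $Q$ cannot be raised, and no such sequence exists. Also, $N^+$ never entails $q(x)\succ p(x)$, because $R$ cannot be lowered.

Define $N^-$ in the same way from $\neg C$, exchanging the roles of $0$ and $1$ in the domains of $R$ and $Q$. It entails $q(x)\succ p(x)$ exactly when $C(x)=0$, and never entails the reverse.

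Report $p(x)\succ q(x)$ for positive examples, and the reverse for negative ones. By Lemma 4, with the $L_\ell$ as the tag, these choices are legal for both nets. Run the learner with parameters $\varepsilon/2$ and $\delta/2$. With probability $1-\delta$, the test $p(x)\rhd q(x)$ predicts $C(x)$ with error at most $\varepsilon$.

If one-way functions exist, so do pseudorandom functions with polynomial-size circuits [Goldreich *et al.*, 1986; Håstad *et al.*, 1999], and these cannot be predicted in this way. □

## 6 Conclusions

The difficulty of predicting preferences given by an acyclic CP-net depends on what is observed. From entailed comparisons, the whole net is no harder to learn than one of its tables, and juntas are the only obstacle. From actual choices, predicting the transparently entailed comparisons is equivalent to learning DNF at every fixed in-degree. In that setting, the existence of any efficient learner implies that of a reliable one, which almost never contradicts the user.

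These results concern prediction, and they do not recover the user's net. The equivalence with DNF does not cover unbounded in-degree, or users who sometimes violate their own net. It also remains to locate exactly the problem of predicting all entailed comparisons from choices at in-degree one, which lies between Theorems 4 and 5.

## References

[Alanazi *et al.*, 2020] E. Alanazi, M. Mouhoub, and S. Zilles. The complexity of exact learning of acyclic conditional preference networks from swap examples. *Artificial Intelligence*, 278, 2020.

[Blum, 2003] A. Blum. Learning a function of $r$ relevant variables. In *COLT'03*, 2003.

[Booth *et al.*, 2010] R. Booth, Y. Chevaleyre, J. Lang, J. Mengin, and C. Sombattheera. Learning conditionally lexicographic preference relations. In *ECAI'10*, 2010.

[Boutilier *et al.*, 2004] C. Boutilier, R. Brafman, C. Domshlak, H. Hoos, and D. Poole. CP-nets: A tool for representing and reasoning with conditional ceteris paribus preference statements. *Journal of AI Research*, 21, 2004.

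[Bshouty and Burroughs, 2005] N. Bshouty and L. Burroughs. Maximizing agreements with one-sided error with applications to heuristic learning. *Machine Learning*, 59, 2005.

[Daniely and Shalev-Shwartz, 2016] A. Daniely and S. Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. In *COLT'16*, 2016.

[Dimopoulos *et al.*, 2009] Y. Dimopoulos, L. Michael, and F. Athienitou. Ceteris paribus preference elicitation with predictive guarantees. In *IJCAI'09*, 2009.

[Goldreich *et al.*, 1986] O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 33, 1986.

[Håstad *et al.*, 1999] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28, 1999.

[Kalai and Kanade, 2009] A. Kalai and V. Kanade. Potential-based agnostic boosting. In *NIPS'09*, 2009.

[Kalai *et al.*, 2012] A. Kalai, V. Kanade, and Y. Mansour. Reliable agnostic learning. *Journal of Computer and System Sciences*, 78, 2012.

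[Kearns and Vazirani, 1994] M. Kearns and U. Vazirani. *An Introduction to Computational Learning Theory*. MIT Press, 1994.

[Koriche and Zanuttini, 2010] F. Koriche and B. Zanuttini. Learning conditional preference networks. *Artificial Intelligence*, 174, 2010.

[Kothari and Livni, 2018] P. Kothari and R. Livni. Improper learning by refuting. In *ITCS'18*, 2018.

[Lang and Mengin, 2009] J. Lang and J. Mengin. The complexity of learning separable ceteris paribus preferences. In *IJCAI'09*, 2009.

[Rivest, 1987] R. Rivest. Learning decision lists. *Machine Learning*, 2, 1987.

[Vadhan, 2017] S. Vadhan. On learning vs. refutation. In *COLT'17*, 2017.

[Valiant, 1984] L. Valiant. A theory of the learnable. *Communications of the ACM*, 27, 1984.

[Vardi, 2026] G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.
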